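# Frequentist Consistency of Generalized Variational Inference: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Knoblauch [9] states that the posteriors of Generalized Variational Inference (GVI) are consistent under six assumptions, and argues by Γ-convergence. This paper shows that the statement is false, even for standard variational inference with independent data, a normal prior and a normal variational family. It then proves the entire conclusion under two further conditions, neither of which can be dropped. The proof bounds the optimal value once from above and once from below. It needs no Γ-convergence, no compactness, and no property of the divergence beyond being non-negative and finite. The added conditions are verified for convex losses with normal priors and families, and for continuous losses on compact spaces. For ergodic data, the one assumption that [9] regards as difficult is removed.

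## 1 Introduction

A generalized Bayesian posterior combines a prior $\pi$, a loss $\ell$ and observations $x_{1:n}$ into

$$q^*(\theta)\propto\pi(\theta)\exp\Big\{-\sum_{i=1}^n\ell(\theta,x_i)\Big\},$$

see [3]. This distribution minimizes the expected total loss plus the Kullback–Leibler divergence (KLD) to the prior. Variational Inference (VI) restricts the minimization to a tractable family, and GVI [10] also allows other divergences. A basic question is whether the result concentrates at the minimizer $\theta^*$ of the population loss.

For point estimators, the classical answer is due to Wald [17]: the empirical loss should stay above the optimal level uniformly away from $\theta^*$. Miller [12] uses such a separation condition for generalized posteriors. For VI, there are arguments by Γ-convergence [18], by comparison with a well-chosen member of the family [1], and by transfer from the exact posterior [14]. These concern the KLD.

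For general divergences, the first statement is Theorem 1 of [9]. The closest later work is by Mildner, Giampouras and Damoulas [11], who treat bounded divergences under a separation condition. Their Theorem 7 allows unbounded divergences too. It postulates distributions in the family whose divergence is $o(n)$ and whose expected empirical loss approaches the empirical minimum. It also assumes coercive, lower semicontinuous losses and a lower semicontinuous divergence.

The aim here is a simpler proof of Theorem 1 of [9]. **That theorem is false as stated, so it cannot be proved at its literal strength.** This paper gives three counterexamples and proves a corrected theorem with the same conclusion. The correction retains arbitrary divergences, dependent data, latent variables and both modes of convergence. One added condition consists of two facts that [9] uses but that do not follow from its assumptions. The other is a separation condition, which is shown to be necessary in a precise sense.

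The ingredients are classical. Separation is used as in [17, 12, 11], and comparison with a test distribution as in [1, 11]. The contributions are the counterexamples, the corrected statement with its short proof, and the observation that test distributions not depending on $n$ suffice for every divergence.

Sections 2–4 give the setting and assumptions, Section 5 the results, and Section 6 the counterexamples. The main theorem is proved in full where it is stated. The Appendix verifies its conditions in special cases and proves the necessity result.

## 2 Generalized Variational Inference (GVI)

### 2.1 Loss, divergence and variational family

Each $x_i=(x_i^o,z^\circ_{s(i)})$ has an observed part and possibly a latent part. Here $z^\circ$ is the realized vector of latent variables, and $s(i)$ selects those entering the $i$-th loss. For a candidate vector $z$, put

$$L_n(\theta,z)=\frac1n\sum_{i=1}^n\ell(\theta,x_i^o,z_{s(i)}),\qquad L_n(\theta)=L_n(\theta,z^\circ),\qquad L(\theta)=\mathbb E_\mu[\ell(\theta,x)],$$

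where $\mu$ is the population law. Given a divergence $D\ge0$ and a family $\mathcal Q=\mathcal Q^\theta\times\mathcal Q^z_n$, the objective of [9] and its optimal value are

$$F_n(q,p)=\mathbb E_q\mathbb E_p[L_n(\theta,z)]+\tfrac1nD(q\|\pi),\qquad v_n=\inf_{(q,p)\in\mathcal Q}F_n(q,p).$$

Write also

$$F_n(q)=\mathbb E_q[L_n(\theta)]+\tfrac1nD(q\|\pi),\qquad \overline F_n(q)=\mathbb E_q[L]+\tfrac1nD(q\|\pi).$$

Without latent variables, $p$ and $z$ are absent and the objective is $F_n(q)$.

**Definition 1 (GVI posteriors).** GVI posteriors are pairs $(q_n,p_n)\in\mathcal Q$ with $F_n(q_n,p_n)\le v_n+\eta_n$, where $\eta_n\to0$ almost surely. Likewise, $\overline q_n\in\mathcal Q^\theta$ is a non-random sequence minimizing $\overline F_n$ up to an error that tends to zero.

Exact minimizers are included. One may also take $q_n$ to be a weak limit of a minimizing sequence, since upper bounds on the mass of open sets survive weak limits.

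### 2.2 Proving GVI consistency: An overview

The argument in [9] first studies $\overline q_n$ through equi-coerciveness and Γ-convergence. It then tries to show that $q_n$ nearly minimizes $\overline F_n$. With $e_n(q)=\mathbb E_q[L_n-L]$, its Lemma 5 correctly obtains $e_n(q_n)\le e_n(\overline q_n)$, but goes on to use

$$|e_n(q_n)|\le|e_n(\overline q_n)|.\tag{1}$$

This does not follow. A posterior that overfits makes $e_n(q_n)$ very negative.

The proof below works with the number $v_n$ instead. Comparison shows that $v_n$ is asymptotically at most $L(\theta^*)$. Separation shows that mass away from $\theta^*$ raises the objective proportionally above $L(\theta^*)$. That mass must therefore vanish.

## 3 Preliminaries

The parameter space $\Theta$ is a closed subset of $\mathbb R^d$, and the sample space $\mathcal X$ is a metric space. The function $L$ is real-valued and minimized at $\theta^*$. The expectations defining the objectives are taken to exist in $(-\infty,\infty]$, and posteriors to depend measurably on the data. Set

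$$L^*=L(\theta^*),\qquad A_r=\{\theta\in\Theta:\|\theta-\theta^*\|>r\}.$$

*Consistency* means weak convergence of $q_n$ to $\delta_{\theta^*}$, in probability or almost surely. It is equivalent to $q_n(A_r)\to0$ in the same mode for every rational $r>0$.

Besides elementary measure theory, two textbook results are used. Neither is needed for Theorem 1.

- **Ergodic theorem.** If $(x_i)$ is stationary and ergodic with marginal $\mu$, and $g$ is $\mu$-integrable, then $\frac1n\sum_{i\le n}g(x_i)\to\mathbb E_\mu[g]$ almost surely.
- **Convex functions** [15, Corollary 10.1.1 and Theorem 10.8]. Finite convex functions on $\mathbb R^d$ are continuous. If a sequence of them has finite limits on a dense set, it converges uniformly on compact sets.

## 4 Assumptions

The first six assumptions are those of [9], with the same numbering.

**Assumption 1.** (1) The loss has at most finitely many discontinuities. (2) It is finite. (3) Each $L_n$ has a minimizer. (4) For each $\theta$, $L_n(\theta)\to L(\theta)$ almost surely. (5) The minimizer $\theta^*$ of $L$ is unique. (6) $L$ is finite. (7) $L$ is coercive or $\Theta$ is compact.

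**Assumption 2.** Members of $\mathcal Q^\theta$ and $\mathcal Q_n^z$ have Lebesgue densities, and each family approximates every point mass weakly.

**Assumption 3.** $D$ is a statistical divergence, weakly lower semicontinuous in its first argument.

**Assumption 4.** $D(q\|\pi)<\infty$ for all $q\in\mathcal Q^\theta$.

**Assumption 5.** $\pi\in\mathcal Q^\theta$ and $\mathbb E_\pi[L]<\infty$.

**Assumption 6.** $\varepsilon_n=\mathbb E_{\overline q_n}[L_n-L]$ tends to zero (A) in probability or (B) almost surely.

Theorem 1 of [9] asserts that these imply consistency, in the mode given by Assumption 6. Two conditions are missing.

**Assumption R (Richness).** (i) $\inf_{q\in\mathcal Q^\theta}\mathbb E_q[L]=L^*$. (ii) If there are latent variables, then $\inf_{p\in\mathcal Q^z_n}F_n(q,p)\le F_n(q)$ for all $q\in\mathcal Q^\theta$.

**Remark 1.** This asks that the point masses at $\theta^*$ and $z^\circ$ be approximable in expected loss. Both parts are used in [9], in Corollary 3 and Lemma 5, as consequences of Assumption 2. However, weak convergence does not control the expectation of an unbounded loss. Lemma 1 verifies (i) for bounded losses and for normal families.

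**Assumption S (Separation).** For each $r>0$, there are random variables $c>0$ and $\Delta_n\in[0,\infty]$ such that

$$L_n(\theta,z)\ \ge\ L^*+c\,1_{A_r}(\theta)-\Delta_n\qquad\text{for all }n,\theta,z,\tag{2}$$

and $\Delta_n\to0$ (A) in probability or (B) almost surely.

**Remark 2.** This condition involves only the loss and the data. Without latent variables, S(B) says that for each $r>0$, almost surely,

$$\liminf_n\,\inf_\Theta L_n\ge L^*\qquad\text{and}\qquad\liminf_n\,\inf_{A_r}L_n>L^*.\tag{3}$$

To recover (2), take $c=\min\{1,\liminf_n\inf_{A_r}L_n-L^*\}$ and the smallest admissible $\Delta_n$. With one latent variable per observation, uniformity in $z$ is a real restriction. Example 3 shows that it cannot be omitted.

## 5 Main Results

**Theorem 1 (Generic GVI consistency, corrected).** Under Assumptions 4, 6, R and S, GVI posteriors are consistent and $v_n\to L^*$. Both statements hold in probability under 6(A) and S(A), and almost surely under 6(B) and S(B).

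*Proof.* For each fixed $q\in\mathcal Q^\theta$, Assumption 4 gives

$$\limsup_n\overline F_n(\overline q_n)\le\lim_n\overline F_n(q)=\mathbb E_q[L].$$

Since $\overline F_n\ge L^*$, R(i) yields $\overline F_n(\overline q_n)\to L^*$. By R(ii) and Assumption 6,

$$v_n\ \le\ F_n(\overline q_n)\ =\ \overline F_n(\overline q_n)+\varepsilon_n\ \longrightarrow\ L^*.\tag{4}$$

Integrating (2) against $p_n$ and $q_n$, and using $D\ge0$, gives

$$0\ \le\ c\,q_n(A_r)\ \le\ v_n-L^*+\eta_n+\Delta_n.\tag{5}$$

By (4), the right side is at most a quantity tending to zero in the stated mode. Hence $q_n(A_r)\to0$ and $v_n\to L^*$. ∎

**Remark 3.** The same proof covers the cases in which the unjustified steps of [9] happen to hold. Suppose that Assumptions 1–6 and R hold, that (1) is true, and that $L$ is lower semicontinuous, as Lemmas 1 and 3 of [9] presume. Assumptions 1(5) and 1(7) then give $c>0$ with $L\ge L^*+c1_{A_r}$. Therefore

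$$F_n(q_n)\ge\mathbb E_{q_n}[L]-|\varepsilon_n|\ge L^*+c\,q_n(A_r)-|\varepsilon_n|.$$

This gives (5) with $\Delta_n=|\varepsilon_n|$, without Assumption S.

Much of the work in [9] goes into Assumption 6, a law of large numbers for a triangular array. For ergodic data, and in particular for i.i.d. data, a fixed test distribution makes this unnecessary.

**Theorem 2 (GVI consistency under ergodicity).** Let $(x_i)$ be stationary and ergodic with marginal $\mu$, without latent variables. Suppose Assumptions 1, 4 and R hold, together with the following conditions of Wald type.

- **(W1)** $\ell(\theta,x)\ge-h(x)$ for all $\theta$ and $x$, where $h$ is $\mu$-integrable.
- **(W2)** For each $\theta$, $\ell(\cdot,x)$ is lower semicontinuous at $\theta$ for $\mu$-almost every $x$.
- **(W3)** $\Theta$ is compact, or $\mathbb E_\mu[\liminf_{\|\theta\|\to\infty}\ell(\theta,x)]>L^*$.

Then GVI posteriors are almost surely consistent.

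*Proof.* Fix $q\in\mathcal Q^\theta$ with $\mathbb E_q[L]<\infty$. By Tonelli's theorem applied to $\ell+h$, the function $x\mapsto\mathbb E_q[\ell(\theta,x)]$ is integrable with mean $\mathbb E_q[L]$. The ergodic theorem and Assumption 4 give $v_n\le F_n(q)\to\mathbb E_q[L]$ almost surely. Applying this along a sequence that realizes R(i) gives $\limsup_n v_n\le L^*$ almost surely. Lemma 2 supplies S(B), and (5) finishes the proof. ∎

Under Assumption 1(1), (W2) is automatic if $\ell$ is continuous or $\mu$ has no atoms. Passing to richer families, the purpose of the base family strategy of [9], is now immediate.

**Corollary 1 (GVI consistency for larger families).** If the hypotheses of Theorem 1 or 2 hold for one variational family, the conclusion holds for every family containing it.

*Proof.* Enlarging the family leaves (2) unchanged and cannot increase $v_n$. Apply (5). ∎

In two common settings, the original statement needs no correction.

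**Theorem 3 (GVI consistency under arbitrary dependence).** Suppose Assumptions 1–6 hold without latent variables, and that either

- **(a)** $\Theta=\mathbb R^d$, $\ell$ is convex in $\theta$, $\pi$ is normal, and $\mathcal Q^\theta$ contains the mean field normal family; or
- **(b)** $\Theta$ and $\mathcal X$ are compact and $\ell$ is continuous.

Then GVI posteriors are consistent, in the mode given by Assumption 6.

*Proof.* By Lemma 3, $L$ is continuous and S(B) holds. Lemma 1 then gives R, and Theorem 1 applies. ∎

Finally, no weaker condition on the loss and data can give the conclusion of Theorem 1 for all divergences and families. The next result makes this precise for the almost sure statement. It is analogous to the necessity of one-sided uniform convergence for empirical risk minimization [16], and is proved in Appendix A.3.

**Proposition 1 (Necessity of separation).** Suppose there are no latent variables, $\ell$ is continuous, and $D$ is bounded, as total variation is. Suppose every non-empty open subset of $\Theta$ has full mass under some member of $\mathcal Q^\theta$. Fix a data sequence along which $v_n\to L^*$ and every sequence of GVI posteriors in the sense of Definition 1 converges to $\delta_{\theta^*}$. Then (3) holds along that sequence for all $r>0$.

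## 6 Counterexamples

All three examples have $\Theta=\mathbb R$, $\pi=\mathcal N(0,1)$, $D=\mathrm{KLD}$, i.i.d. data and a continuous non-negative loss with finite mean. Thus Assumptions 1(1), 1(2), 1(4), 1(6) and 3 hold. Normal families satisfy Assumptions 2 and 4, with

$$\mathrm{KLD}(\mathcal N(m,s^2)\|\pi)=\tfrac12(m^2+s^2-1)-\log s.$$

### 6.1 Example 1: Separation cannot be dropped

Let $x_i$ be standard exponential, let $\mathcal Q^\theta$ be the normal family, and set

$$\ell(\theta,x)=(1-\theta^2)_++2\theta^2e^{|\theta|}(x-|\theta|)_+ .$$

*Assumptions 1–6 and R hold.* Since $\mathbb E(x-t)_+=e^{-t}$ for $t\ge0$,

$$L(\theta)=\max\{1+\theta^2,\,2\theta^2\}.$$

So $\theta^*=0$ and $L^*=1$, and Assumptions 1(5), 1(7), 5 and R hold.

Put $M_n=\max\{1,x_1,\dots,x_n\}$. Then $L_n(\theta)=0$ for $|\theta|\ge M_n$, which gives 1(3). Both $F_n$ and $\overline F_n$ are continuous and coercive in $(m,\log s)$, so exact minimizers exist.

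Write $\overline q_n=\mathcal N(m_n,s_n^2)$. The first step in the proof of Theorem 1 gives

$$1+m_n^2+s_n^2\le\overline F_n(\overline q_n)\to1,$$

so $m_n,s_n\to0$. Writing $\theta=m_n+s_n\xi$ with $\xi$ standard normal, dominated convergence gives $\mathbb E_{\overline q_n}[\theta^2e^{|\theta|}]\to0$. Hence, almost surely,

$$|\varepsilon_n|\le2\Big(1+\frac1n\sum_{i=1}^nx_i\Big)\,\mathbb E_{\overline q_n}\big[\theta^2e^{|\theta|}\big]\to0 .$$

This is Assumption 6(B).

*Consistency fails.* Almost surely $M_n\to\infty$. Also $M_n=O(\log n)$ by Borel–Cantelli, since $\mathbb P(x_n>2\log n)=n^{-2}$.

The distribution $\mathcal N(2M_n,1)$ gives mass at most $e^{-M_n^2/2}$ to $[-M_n,M_n]$. On that interval $L_n\le1+2M_n^3e^{M_n}$, and outside it $L_n=0$. Therefore

$$v_n\le\big(1+2M_n^3e^{M_n}\big)e^{-M_n^2/2}+\frac{2M_n^2}{n}\to0 .$$

But $L_n\ge\frac34$ on $U=(-\frac12,\frac12)$. It follows that

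$$q_n(U)\le\tfrac43(v_n+\eta_n)\to0\qquad\text{almost surely.}$$

So the posterior loses all its mass near $\theta^*$. This refutes Theorem 1 and Corollary 1 of [9]. Since $\overline q_n\le\pi$ outside $[-1,1]$ for large $n$, Assumption 7 of [9] holds too, and its Theorem 2 also fails. Inequality (1) is violated because $e_n(\overline q_n)\to0$ while $\limsup_n e_n(q_n)\le-1$.

The mechanism is the familiar one by which an empirical minimizer can be inconsistent despite a pointwise law of large numbers [2].

### 6.2 Example 2: Richness cannot be dropped

Let $\ell(\theta,x)=\theta^2$, so that $L_n=L$ and $\varepsilon_n=0$. Let $\mathcal Q^\theta$ consist of $\pi$ and the mixtures

$$q_{m,k}=\big(1-\tfrac1k\big)\mathcal N(m,k^{-2})+\tfrac1k\mathcal N(k,1),\qquad m\in\mathbb R,\ k=1,2,\dots$$

These converge weakly to $\delta_m$ as $k\to\infty$, and have finite KLD by convexity. Hence Assumptions 1–6 hold. So does S, with $c=r^2$ and $\Delta_n=0$.

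However, $F_n(q_{m,k})\ge(k^2+1)/k\ge2$, whereas $F_n(\pi)=1$. Thus $q_n=\pi$ as soon as $\eta_n<1$. This also refutes Theorem 4(c) of [9], which assumes a uniform law of large numbers.

### 6.3 Example 3: Separation must cover the latent variables

Consider the model $z_i\sim\mathcal N(1,1)$ and $x_i^o\mid z_i\sim\mathcal N(\theta z_i,1)$, with data generated at $\theta=1$. Use mean field normal families and the correctly specified loss

$$\ell(\theta,x^o,z)=\tfrac12(x^o-\theta z)^2+\tfrac12(z-1)^2 .$$

*Assumptions 1–6 and R hold.* Here $L(\theta)=1+(\theta-1)^2$, and $L_n$ is almost surely a strictly convex quadratic. This gives Assumptions 1 and 5. Assumption R follows by letting variances tend to zero, as the loss is a polynomial.

The coefficients of the quadratic $L_n-L$ tend to zero almost surely. The second moments of $\overline q_n$ are bounded, since $\overline F_n(\overline q_n)\to1$. So 6(B) holds. By Lemma 3, (2) also holds if $z$ is restricted to $z^\circ$.

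*Consistency fails.* Since $x_i^o\sim\mathcal N(1,2)$,

$$\min_zL_n(\theta,z)=\frac1n\sum_{i=1}^n\frac{(x_i^o-\theta)^2}{2(1+\theta^2)}\ \longrightarrow\ G(\theta)=\frac{2+(\theta-1)^2}{2(1+\theta^2)}$$

locally uniformly, almost surely. As $G(1)=\frac12$, there is an open interval $U$ containing $1$ on which, eventually, $L_n(\theta,z)\ge\frac25$ for all $z$.

At $\theta=2$, the minimizing latent values are $\zeta_i=(1+2x_i^o)/5$. Take $q=\mathcal N(2,s^2)$, and let $p$ have mean $\zeta$ and variances tending to zero. Then

$$\limsup_n v_n\le G(2)+\tfrac12s^2\,\mathbb E[\zeta_1^2].$$

Letting $s\to0$ gives $\limsup_n v_n\le\frac3{10}$. Since eventually $\frac25q_n(U)\le v_n+\eta_n$, it follows that $\limsup_nq_n(U)\le\frac34$ almost surely.

This is the incidental parameter problem of Neyman and Scott [13]. The same bias is known for classification likelihoods in mixture models [4].

## 7 Discussion

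Assumptions 1–6 control the empirical loss at fixed parameters and under $\overline q_n$. They do not control it where the data-dependent posterior puts its mass. Nor do they ensure that the family can approach the optimal expected loss. Once both are supplied, consistency follows from (4) and (5).

Proposition 1 concerns guarantees that hold for every divergence. For a particular divergence and family, the penalty may itself prevent overfitting, so that less than Assumption S is needed.

## A Details & Proofs

### A.1 Verifying richness

**Lemma 1.** Let $L$ be continuous at $\theta^*$. Then R(i) holds if either

- **(a)** $\Theta=\mathbb R^d$, $\pi$ is normal, Assumption 5 holds, and $\mathcal Q^\theta$ contains the mean field normal family; or
- **(b)** $L$ is bounded and Assumption 2 holds.

*Proof.* Put $H=L-L^*\ge0$. For every $q$ and $r$,

$$\mathbb E_q[H]\le\sup_{\Theta\setminus A_r}H+\mathbb E_q[H1_{A_r}].$$

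The first term tends to zero with $r$. It therefore suffices to make the second arbitrarily small for fixed $r$.

In case (b), let $q$ tend weakly to $\delta_{\theta^*}$.

In case (a), take $q=\mathcal N(\theta^*,s^2I)$ and let $t$ be the Euclidean distance from $\theta$ to $\theta^*$. For a constant $C$ not depending on $s$,

$$q(\theta)/\pi(\theta)\le Cs^{-d}\exp\{Ct^2-t^2/(2s^2)\}.$$

This tends to zero uniformly on $A_r$ as $s\to0$. Since $\mathbb E_\pi[H]<\infty$, the claim follows. ∎

### A.2 Verifying separation

The first lemma is Wald's covering argument [17]; see also [7, 5].

**Lemma 2.** Under the hypotheses of Theorem 2, S(B) holds.

*Proof.* If $\Theta$ is compact, put $\widehat\Theta=\Theta$. Otherwise let $\widehat\Theta=\Theta\cup\{\infty\}$ be its one-point compactification, and define

$$\ell(\infty,x)=\liminf_{\|\theta\|\to\infty}\ell(\theta,x),\qquad L(\infty)=\mathbb E_\mu[\ell(\infty,x)].$$

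By Assumption 1(5) and (W3), $L>L^*$ on $\widehat\Theta\setminus\{\theta^*\}$.

For non-empty open $V\subseteq\widehat\Theta$, let $\ell_V(x)=\inf_{\theta\in V\cap\Theta}\ell(\theta,x)$. By Assumption 1(1), the infimum may be restricted to a countable dense set containing the parameter coordinates of all discontinuities. So $\ell_V$ is measurable. It is integrable, because it lies between $-h$ and $\ell(\theta,\cdot)$ for any $\theta\in V\cap\Theta$.

Let $K\subseteq\widehat\Theta$ be compact, and let $t\in\mathbb R$ satisfy $L>t$ on $K$. As $V$ decreases through a countable neighbourhood base of $\theta\in K$, $\ell_V$ increases almost everywhere to $\ell(\theta,\cdot)$. This follows from (W2), or from the definition when $\theta=\infty$. By monotone convergence, each $\theta\in K$ has a neighbourhood $V$ with $\mathbb E_\mu[\ell_V]>t$.

Choose a finite subcover $V_1,\dots,V_J$. The ergodic theorem gives, almost surely,

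$$\liminf_n\inf_{K\cap\Theta}L_n\ \ge\ \min_{j\le J}\lim_n\frac1n\sum_{i=1}^n\ell_{V_j}(x_i)\ >\ t .$$

Taking $K=\widehat\Theta$ and $t=L^*-1/k$ for $k=1,2,\dots$ gives the first part of (3). Taking $K=\widehat\Theta\setminus\{\theta:\|\theta-\theta^*\|<r\}$ and $t=L^*$ gives the second. ∎

The next lemma uses the standard convexity and equicontinuity arguments, as in [6], [8] and [12, Theorem 3].

**Lemma 3.** Suppose Assumption 1 holds without latent variables, and that either

- **(a)** $\Theta=\mathbb R^d$ and $\ell$ is convex in $\theta$; or
- **(b)** $\Theta$ and $\mathcal X$ are compact and $\ell$ is continuous.

Then $L$ is continuous and S(B) holds.

*Proof.* Work on the almost sure event where $L_n\to L$ on a countable dense set.

(a) The function $L$ is finite and convex, hence continuous. By the convergence result in Section 3 and uniqueness of $\theta^*$,

$$u_n=\sup_{\|\theta-\theta^*\|\le r}|L_n-L|\to0,\qquad c=\min_{\|\theta-\theta^*\|=r}L-L^*>0.$$

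On the ball, $L_n\ge L^*-u_n$. Once $2u_n<c$, its boundary sphere satisfies

$$L_n\ge L^*+c-u_n>L_n(\theta^*).$$

Convexity along rays from $\theta^*$ extends this lower bound to $A_r$. Thus (2) holds with $\Delta_n=u_n$ when $2u_n<c$, and with $\Delta_n=\infty$ for the finitely many other $n$.

(b) The loss is uniformly continuous, so $L$ and all $L_n$ share a modulus of continuity. Convergence on a dense subset of the compact set $\Theta$ therefore gives $\Delta_n=\sup_\Theta|L_n-L|\to0$. Continuity, compactness and uniqueness of $\theta^*$ give $c>0$ with $L\ge L^*+c1_{A_r}$. This proves (2). ∎

### A.3 Necessity of separation

*Proof of Proposition 1.* Let $D\le B$. Given $n$ and $\theta$, continuity of $L_n$ provides $q\in\mathcal Q^\theta$, concentrated in an arbitrarily small neighbourhood of $\theta$, with

$$F_n(q)\le L_n(\theta)+(B+1)/n.\tag{6}$$

Hence $\inf_\Theta L_n\ge v_n-(B+1)/n\to L^*$, which is the first part of (3).

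Suppose the second part fails for some $r$. Along a subsequence, there are then $\theta_n\in A_r$ with $L_n(\theta_n)\le L^*+o(1)$. Since $A_r$ is open, (6) gives $q_n$ with $q_n(A_r)=1$ and $F_n(q_n)\le v_n+o(1)$. At the remaining indices, take any $1/n$-minimizers. This is a sequence of GVI posteriors that does not converge to $\delta_{\theta^*}$, a contradiction. ∎
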